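# Denoiser Locality and Long-Horizon Event Sampling in Diffusion Models for Chaotic Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models of physical systems are trained on short trajectories, while many important events unfold over long times. Composing short models into long trajectories presupposes that the optimal denoiser is local. We show that for deterministic chaos the truth of this premise depends on whether time is discrete or continuous. For uniformly hyperbolic maps, and for weakly coupled lattices of them, a denoiser of radius $r$ is optimal up to an error $e^{-cr}$, uniformly in the noise level and the lattice size. For every bounded autonomous flow that is not at rest, including the Lorenz system, the excess noise-prediction loss at small noise is at least $c/r$. This order is exact for hyperbolic flows. For maps and lattices, locality survives conditioning. As a result, a model of any architecture with inverse-polynomial error on windows of logarithmic length suffices to sample large deviations of nonlinear time averages and to estimate their probability to small relative error. The cost is polynomial in the horizon and in the number of degrees of freedom.

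## 1 Introduction

Many of the most damaging events in a chaotic system are slow. A drought or a long heat wave persists over many decorrelation times, and its probability falls exponentially with its duration (Ragone et al., 2018). No data set of realistic size contains the worst of them.

Finzi et al. (2023) proposed to study extremes by conditioning a diffusion model of trajectories at inference time. They trained convolutional networks on 60-step trajectories of three ODEs and sampled nonlinear events, such as a neuron spike of probability about $1/30$. Their theorem concerns the small-noise limit for smooth densities and does not bound the law of the output. Their likelihood-based estimates of event probabilities were not calibrated. Their stated aim was a large spatiotemporal model that can be queried about extremes without retraining.

The natural route from short trajectories to long events is to denoise each state using only nearby observations. There is reason to doubt that this works. A deterministic trajectory is a function of a single state, its law is singular, and observations at noise level $\sigma$ create interactions of unbounded strength $\sigma^{-2}$.

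This leads to two questions. First, *how far along a chaotic trajectory must a denoiser look?* Second, *can a model that is accurate only on short, typical windows recover the true law and the true probability of an exponentially rare event?*

For the first question we prove a dichotomy. Hyperbolic maps and lattices have a locality length that is bounded over all noise levels (Theorem 1). Autonomous flows never do, because a shift in time perturbs the whole trajectory at once (Theorem 2). The positive half compares two posterior draws and shows that the places where they disagree fall into small clusters, which can be exchanged without changing the joint law.

For the second question we give an affirmative answer for hyperbolic maps and lattices (Theorem 3). We make no assumption of locality or smoothness on the true score or on the network. The guarantee refers to the physical law, although the model is imperfect.

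## 2 Related Work

**Local scores.** Rozet and Louppe (2023) assemble the score of a long trajectory from short windows. They motivate this by arguing that locality holds at very small and very large noise. Exponential locality is proved for strongly log-concave Markov fields by Gottwald et al. (2025), who leave the general non-log-concave case open, and for Gaussian fields by Kang et al. (2026). Hu et al. (2025), Liu et al. (2026) and Xi (2026) deduce locality from decay of conditional mutual information or of posterior correlations. We derive locality from the dynamics.

**Filtering of chaotic signals.** Lalley (1999) studied denoising on hyperbolic attractors. Bröcker and Del Magno (2017) and Oljača et al. (2021) proved filter stability for expanding and hyperbolic maps under a fixed observation model. A diffusion sampler visits all noise levels, so we need a rate that is uniform in the noise, and also in the dimension. The Gibbs description of coupled map lattices goes back to Bunimovich and Sinai (1988); see also Bricmont and Kupiainen (1996).

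**Conditioning on rare events.** Guo et al. (2026) learn the Doob transform of a pretrained model, Subedi et al. (2026) use sequential Monte Carlo, and Manshausen et al. (2026) use likelihood ratios. These methods condition the model's own law. Global closeness of that law to the truth says nothing about events rarer than the approximation error. Conditioning a general prior is computationally hard (Gupta et al., 2024). Moitra et al. (2026) give efficient samplers for linear and certain low-rank tilts from exact scores, and leave the effect of score error open.

**Borrowed techniques.** Our proof uses disagreement percolation (van den Berg, 1993) and two-replica cluster swaps (Chayes et al., 1998; Sheffield, 2005). Localizing importance weights is an idea from particle filtering (Rebeschini and van Handel, 2015). Monte Carlo lookahead and exponential tilting are standard, and estimating a normalizer as a product of ratios follows Jerrum et al. (1986).

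## 3 Diffusion Models for Chaotic Systems

**Background.** Let $V$ be a graph with $N$ vertices whose balls of radius $k$ have at most $(2k+1)^\nu$ points. A system without spatial extent has $N=1$. A *site* is a pair $u=(i,v)\in\mathbb Z\times V$, and a *column* is a set $\mathbb Z\times\{v\}$. The distance $|u-u'|$ is the larger of the temporal and spatial distances, and $\mathcal B(u,r)$ is the corresponding ball.

The data form a time-stationary process $X_u\in\mathbb R^d$ with $|X_u|\le1$. The noised data are $Y_u=X_u+\sigma\xi_u$, with independent standard Gaussians $\xi_u$. For a fixed site $u$, put
$$
e_r(\sigma)=\mathbb E\big|X_u-\mathbb E[X_u\mid Y_{\mathcal B(u,r)}]\big|^2,
$$
and let $e_\infty$ be the same error when all of $Y$ is observed. The *locality gap* is
$$
\Delta_r(\sigma)=e_r(\sigma)-e_\infty(\sigma)=\mathbb E\big|\mathbb E[X_u\mid Y]-\mathbb E[X_u\mid Y_{\mathcal B(u,r)}]\big|^2 .
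$$
It is the least excess denoising loss of any network with receptive field $r$. The corresponding excess noise-prediction loss is $\Delta_r/\sigma^2$.

For sampling we use $t=\sigma^{-2}$ and $Z_t=tX+B_t$, where $B$ is a Brownian motion. Then $Z_t/t$ is the noised data, and the reverse diffusion reads $dZ_t=\mathbb E[X\mid Z_t]\,dt+d\bar B_t$ with $Z_0=0$ (Montanari, 2023).

A *window model* $\hat D(t,z)$ estimates $w$ consecutive states $X_{1:w}$ from their noised values. We clip its output to the unit ball at each site. The model is *$\varepsilon$-accurate* if, on unconditioned data,
$$
\mathbb E\big|\hat D(t,Z_{t,1:w})-\mathbb E[X_{1:w}\mid Z_{t,1:w}]\big|^2\le\varepsilon\qquad\text{for }0\le t\le1/\varepsilon .
$$

**Application to Hyperbolic Dynamics.** We describe the dynamics by a symbolic code, which is used only in the proofs. Let $\Sigma$ be a mixing two-sided subshift of finite type, defined by allowed transitions, with shift $\mathsf T$. A configuration is an element $\omega\in\Sigma^V$. Fix $\theta\in(0,1)$. Write $F\in\mathcal H_u(A)$ if $|F|\le A$ and $|F(\omega)-F(\omega')|\le A\theta^k$ whenever $\omega=\omega'$ on $\mathcal B(u,k)$.

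We call $X_u=\pi_u(\omega)$, with $\omega\sim P$, a *hyperbolic lattice with coupling $\kappa$* if the following hold.

**(H1)** There are $\pi^0:\Sigma\to\mathbb R^d$, $\psi^0:\Sigma\to\mathbb R$ and potentials $\psi_u$ as follows. Put $\pi^0_{(i,v)}(\omega)=\pi^0(\mathsf T^i\omega_{\cdot,v})$, and define $\psi^0_u$ likewise. Then $\pi_u,\pi_u^0,\psi_u,\psi_u^0\in\mathcal H_u(A)$, and $|\pi_u-\pi_u^0|,\ |\psi_u-\psi_u^0|\le\kappa$.

**(H2)** $P$ is a weak limit point of the distributions $P_n\propto\exp\sum_{|i|\le n,\,v}\psi_{(i,v)}$ on the configurations that equal a fixed one outside the times $[-n,n]$.

**(H3)** There are $\delta_0>0$ and an admissible word $\mathsf w$ with this property. Let $\alpha,\alpha'\in\Sigma$, and suppose that $\mathsf w$ occurs in $\alpha$ inside both $[-L,0)$ and $(0,L]$. If $|\pi^0(\mathsf T^i\alpha)-\pi^0(\mathsf T^i\alpha')|\le\delta_0$ for all $|i|\le L$, then $\alpha_0=\alpha'_0$.

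## 4 A Posteriori Conditioning from Short Windows

### 4.1 Soft Constraints

Let $\|\cdot\|$ denote the supremum norm plus the Lipschitz constant. A *tilt of strength $\Lambda$* is a finite family of functions $\phi_u:\mathbb R^d\to\mathbb R$ with $\sum_v\|\phi_{(i,v)}\|\le\Lambda$ at each time $i$. It defines
$$
P^\phi\propto\exp\Big(\sum_u\phi_u(X_u)\Big)\,P .
$$
Regional averages of nonlinear observables are examples. So are bounded Lipschitz log-likelihoods from a bounded number of sensors per time step.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. For hyperbolic lattices they depend only on $\Sigma,\theta,A,\mathsf w,\delta_0,d,\nu,\Lambda$. In particular they do not depend on $N$, on the noise level or on the horizon.

### 4.2 Lookahead Within a Window

Suppose that $\phi$ is supported on the times $[1,m]$, with $m\ge w$. For each time $i$, let $W_i\subset[1,m]$ be an interval of $w$ times with $i$ as near its center as possible. Given the current state $(t,z)$, we estimate the drift at time $i$ in two steps.

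1. Start from $z_{W_i}$ and run the unguided window model $M$ times independently, using Euler steps of size $h$, up to a large time $T'$. Divide the endpoints by $T'$ and clip them, obtaining $\hat X^1,\dots,\hat X^M$.
2. With $G(x)=\exp\big(\sum_{u'\in W_i\times V}\phi_{u'}(x_{u'})-\Lambda w\big)$, return
$$
\hat\mu_u=\frac{\sum_jG(\hat X^j)\hat X^j_u}{\sum_jG(\hat X^j)}\qquad\text{for }u\in\{i\}\times V. \tag{1}
$$

The sampler runs the Euler scheme with drift $\hat\mu$ and step $h$ from $0$ to $T=\sigma^{-2}$. It returns the endpoint divided by $T$.

### 4.3 Inequality Constraints and Their Likelihoods

Consider the event
$$
E=\{x:S(x)\ge s\},\qquad S(x)=\sum_{u\in[1,m]\times V}f_u(x_u),\qquad\sum_v\|f_{(i,v)}\|\le1 .
$$
Put $Q_\lambda=P^{\lambda f}$ and $\mathcal Z_\lambda=\mathbb E_Pe^{\lambda S}$. We draw $x$ with the sampler for $Q_\lambda$ and accept it with probability
$$
q_\lambda(x)=\mathbf 1_E(x)\,e^{-\lambda(S(x)-s)} .
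$$
The probability of $E$ is estimated by $\mathcal Z_\lambda e^{-\lambda s}$ times the acceptance rate. Appendix E explains how to choose $\lambda$ and estimate $\mathcal Z_\lambda$.

## 5 Results

We treat three families of systems. Appendix F shows that the first two are hyperbolic lattices.

**Hyperbolic Attractors.** Here $X$ is a stationary orbit on a mixing Axiom A attractor of a $C^2$ diffeomorphism, embedded in $\mathbb R^d$ and equipped with its physical (SRB) measure. We have $N=1$ and $\kappa=0$, so the smallness conditions on $\kappa$ below hold automatically.

**Coupled Map Lattices.** The map is $x_v\mapsto2x_v+\kappa'g_v(x)\pmod 1$, with its absolutely continuous invariant measure. Each $g_v$ is a periodic function of $x_v$ and its neighbors, with $C^2$ norm at most one. We record each circle coordinate as a point of the plane. This system has $N$ positive Lyapunov exponents, and $\kappa=O(|\kappa'|)$.

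**Autonomous Flows.** Here $X_i=\Phi^i(X_0)$, where $\Phi$ is the flow of a $C^2$ vector field $g$ and $X_0$ has a compactly supported invariant law with $\mathbb E|g(X_0)|>0$. Rescaling $g$ gives any fixed sampling step. This includes the Lorenz and FitzHugh–Nagumo systems, and the double pendulum at bounded energy.

### 5.1 Locality of the Denoiser

**Theorem 1.** *There is $\kappa_0>0$ such that every hyperbolic lattice with $\kappa\le\kappa_0$ satisfies*
$$
\Delta_r(\sigma)\le Ce^{-cr}\qquad\text{for all }r\ge1\text{ and all }\sigma>0 .
$$
*The same bound holds under every tilt of strength $\Lambda$, with $\kappa_0$ depending on $\Lambda$. For a hyperbolic attractor, moreover, $\Delta_r(\sigma)\le C\sigma^2e^{-cr}$.*

**Proof:** See Appendices A–C.

**Theorem 2.** *(a) For every autonomous flow and every $r\ge1$,*
$$
\liminf_{\sigma\to0}\frac{\Delta_r(\sigma)}{\sigma^2}\ \ge\ \frac1{2r+1}\cdot\frac{(\mathbb E|g(X_0)|)^2}{\mathbb E|g(X_0)|^2}.
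$$
*(b) Suppose that the law is supported on a locally maximal hyperbolic set without equilibria. Then there are $c,C>0$ such that, for all sufficiently small $\sigma$,*
$$
c\,\frac{\sigma^2}r\le\Delta_r(\sigma)\le C\,\frac{\sigma^2}r\qquad\text{for }1\le r\le e^{c/\sigma^2}.
$$

**Proof:** See Appendix D.

Suppose we want an excess noise-prediction loss of $1/m$ per step at every noise level. For a hyperbolic attractor of a map, a receptive field of $O(\log m)$ suffices. For any autonomous flow, the receptive field must be $\Omega(m)$.

### 5.2 Conditional Samples and Event Probabilities

Write $P_\sigma$ for the law of $X_{1:m}+\sigma\xi$ under $P$.

**Theorem 3.** *Fix $\Lambda$. There are $\kappa_0,c,K>0$ such that the following holds for every hyperbolic lattice with $\kappa\le\kappa_0$. Let $m\ge2$, $\sigma\le1/2$ and*
$$
K\log(mN/\sigma)\le w\le m,
$$
*and let $\hat D$ be an $e^{-Kw}$-accurate window model. Each task below takes at most $e^{Kw}$ evaluations of $\hat D$.*

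*(a) For any tilt $\phi$ of strength $\Lambda$ on $[1,m]$, one can sample the law of $X_{1:m}+\sigma\xi$ under $P^\phi$ to within $e^{-cw}$ in total variation.*

*(b) Suppose that $P(S(X)\ge s+\gamma m)\ge e^{-Im}$, where $\gamma m\ge2$ and $2(I+1)/\gamma\le\Lambda$. Let $\delta\le1/2$ and $\sigma\le\delta(mN)^{-K}$. Then one can sample $P_\sigma(\cdot\mid E)$ to within $\delta$ in total variation. One can also estimate $P_\sigma(E)$ to within a factor $1\pm\delta$, with probability at least $1-\delta$.*

**Proof:** See Appendix E.

Taking the largest permitted $\sigma$ and the smallest permitted $w$ gives $w=O(\log(mN/\delta))$. The cost and the inverse of the required model error are then polynomial in $mN/\delta$, with exponents independent of $N$. The event may have probability $e^{-\Theta(m)}$.

On a hyperbolic attractor, take $f_u=f$ and $s=am$. For a suitable $\Lambda$, part (b) applies for all large $m$ whenever $a$ is below the largest mean of $f$ over invariant measures. Indeed, some orbit segment of length $m$ has at least that mean, and its cylinder has probability at least $e^{-Cm}$. So every level strictly below the physical maximum is covered.

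## 6 Conclusion

Hyperbolicity makes the denoiser local at every noise level, even though the data are deterministic. For hyperbolic maps and weakly coupled lattices, this allows a model of short typical windows to determine long rare events efficiently. For flows sampled at fixed times, the phase along the orbit couples distant observations, and a local denoiser incurs a loss that decays only polynomially. This suggests giving ODE models a global pathway, or indexing their trajectories by returns to a cross-section. Appendix G describes what remains unproved.

## A Swapping Posterior Draws

We work with $P_n$ in place of $P$, setting $\psi_u=\psi^0_u=0$ at times outside $[-n,n]$. We take $n$ so large that all tilts, observations and balls under discussion lie well inside this range. No constant depends on $n$. For finitely many observations, the densities and the bounded posterior means converge pointwise as $P_n\to P$. By Scheffé's lemma, our bounds on them pass to the limit.

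**Two draws.** Take tilts $\phi,\phi'$ and finite sets of sites $O'\subset O$. Draw $\omega\sim P_n^\phi$ and observe $Y=(\pi_u(\omega)+\sigma\xi_u)_{u\in O}$. Then draw $\omega'$ from the posterior of $P_n^{\phi'}$ given $Y_{O'}$. The value $t=0$ means that nothing is observed.

Given $Y$, the two configurations are independent, with weights $\exp\sum_uH_u$ and $\exp\sum_uH'_u$. Here
$$
H_u=\psi_u+\phi_u(\pi_u)+\mathbf 1_{u\in O}\,t\big(\langle Y_u,\pi_u\rangle-\tfrac12|\pi_u|^2\big),
$$
and $H'_u$ is defined from $\phi'$ and $O'$. Call $u$ *asymmetric* if $\phi_u\ne\phi'_u$ or $u\in O\setminus O'$. Define the $Y$-measurable quantities
$$
a_u=1+\mathbf 1_{u\in O}\,t(1+|Y_u|)\le2(1+t)(1+|\xi_u|),\qquad\Xi_u=\sum_{u'}a_{u'}\theta^{|u-u'|}. \tag{2}
$$

We will use the following *finite-energy* property. Fix a single symbol or the word $\mathsf w$. Since $\Sigma$ is mixing, a column interval of bounded length around $u$ can always be refilled so as to place it at $u$. There are boundedly many fillings, and their log-weights differ by at most $C\Xi_u$. So, given $Y$ and all symbols off the interval, either draw shows the prescribed word at $u$ with probability at least $e^{-C\Xi_u}$. Under $P_n^\phi$ itself, the same argument gives probability at least $c$.

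**Bonds.** Let $H_u^0$ be $H_u$ with $\pi_u^0,\psi_u^0$ in place of $\pi_u,\psi_u$, and put $H_u^1=H_u-H_u^0$. Both lie in $\mathcal H_u(Ca_u)$. The first depends on one column, and $|H_u^1|\le C\kappa a_u$.

For either function $F$, let $F_k(\omega)$ be its infimum over the configurations agreeing with $\omega$ on $\mathcal B(u,k)$, and let $F_{-1}=\inf F$. Up to a constant, $F=\sum_{k\ge0}(F_k-F_{k-1})$. We call each term a *bond* $b$ with center $u$ and radius $k$, and denote it by $H_b$. There are two kinds.

- A *column bond* comes from $H^0_u$. Its support is the part of $\mathcal B(u,k)$ in the column of $u$, and $0\le H_b\le Ca_u\theta^k$.
- A *coupling bond* comes from $H^1_u$. Its support is $\mathcal B(u,k)$, and $0\le H_b\le Ca_u\min(\kappa,\theta^k)\le Ca_u\sqrt\kappa\,\theta^{k/2}$.

Decompose $H'_u$ in the same way, and put $J_b=H_b(\omega)+H'_b(\omega')$. Declare each bond *open* independently with probability $1-e^{-J_b}$. Almost surely finitely many bonds are open. Given $Y$, the joint weight of the two configurations and the set of open bonds is proportional to
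$$
\prod_{b\text{ open}}(e^{J_b}-1). \tag{3}
$$

Let $\mathcal D=\{u:\omega_u\ne\omega'_u\}$. Link two sites of $\mathcal D$ if they are consecutive in a column or lie in the support of one open bond. The connected components are *clusters*. The *hull* of a cluster is its union with the supports of the open bonds that meet it.

**Lemma 1.** *Exchanging $\omega$ and $\omega'$ on a cluster whose hull has no asymmetric site preserves admissibility, the clusters and the weight (3). Let $\mathcal G$ be the event that every cluster meeting $\mathcal B(u,k)$ has such a hull. Then, for $F\in\mathcal H_u(A')$,*
$$
\big|\mathbb E[F(\omega)-F(\omega')\mid Y]\big|\le A'\theta^k+2A'\,\mathbb P(\mathcal G^c\mid Y).
$$

*Proof.* Within a column, each run of the cluster is bordered by sites where the configurations agree. Hence all transitions remain allowed. The set $\mathcal D$ and the open bonds are unchanged.

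If an open bond meets the cluster, all disagreements in its support belong to that cluster. The configurations are therefore exchanged on its whole support. Its center is symmetric, so $H_b=H'_b$ and $J_b$ is unchanged. Other open bonds are unaffected.

On $\mathcal G$, exchange all clusters meeting $\mathcal B(u,k)$. This is a measure-preserving involution of $\mathcal G$, and the new first configuration $\tilde\omega$ equals $\omega'$ on that ball. Thus $\mathbb E[F(\omega)\mathbf 1_{\mathcal G}\mid Y]=\mathbb E[F(\tilde\omega)\mathbf 1_{\mathcal G}\mid Y]$, while $|F(\tilde\omega)-F(\omega')|\le A'\theta^k$. ∎

## B Clusters Are Small at Every Noise Level

Let $\mathcal R(u,r)$ be the event that $u\in\mathcal D$ and the hull of its cluster leaves $\mathcal B(u,r)$. For $u\in O'$, put $\xi'_u=(Y_u-\pi_u(\omega'))/\sigma$. Let $\mathcal N$ denote standard Gaussian measure.

**Lemma 2.** *There are $t_0,\kappa_0>0$ such that the following hold for $\kappa\le\kappa_0$.*

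*(a) If $t\le t_0$, then $\mathbb P(\mathcal R(u,r))\le Ce^{-cr}$.*

*(b) Let $t>t_0$ and $\mathcal B(u,2r)\subset O'$. Suppose that $\mathbb P(\xi'\in\cdot)\le\beta\,\mathcal N(\cdot)^{1/2}$ for some $\beta\ge1$. Then $\mathbb P(\mathcal R(u,r))\le C\beta t^Ce^{-cr}$.*

*Proof.* **A counting bound.** Consider random *obstacles* $o$ of at most four types. Each is present or absent and has a fixed *region* $T_o$, a ball of radius $k_o$. Suppose that any family of one type with disjoint regions is entirely present with probability at most $\beta\prod p_o$. Suppose also that
$$
\sup_{u'}\sum_{o:\,u'\in T_o}|T_o|\,e^{2ck_o}p_o^{1/8}\le\tfrac12 . \tag{4}
$$
We claim that a chain of intersecting regions of present obstacles joins $u$ to the complement of $\mathcal B(u,r)$ with probability at most $\beta e^{-cr}$.

In a shortest such chain, nonconsecutive regions are disjoint and $\sum2k_o\ge r$. Split the chain into eight classes by type and parity. The smallest of the eight probability bounds is at most their geometric mean, $\beta\prod p_o^{1/8}$. By (4), the sum of $\prod e^{2ck_o}p_o^{1/8}$ over chains of length $j$ from $u$ is at most $2^{-j}$. Summing over $j\ge1$ proves the claim.

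On $\mathcal R(u,r)$ there is a path of linked sites in $\mathcal D\cap\mathcal B(u,r)$ that starts at $u$ and ends at a link or open bond leaving the ball. In each regime we cover this path by obstacles.

**Small noise.** Assume $\kappa\le\min(1,\delta_0/4)$, and set $L=\lceil K_1\log t\rceil$ for a constant $K_1$ chosen below. If $L>r$, the asserted bound is trivial, so let $L\le r$.

For each site $u'$ and each $k>L$, an obstacle of the first type has region $\mathcal B(u',k)$. It is present if a bond with that center and radius is open. Disjoint regions have distinct centers. By conditional independence of the bonds, (2), and independence of the $\xi_{u'}$, we may take $p_o=Ct\theta^{k/2}$.

Each $u'=(i',v')\in\mathcal B(u,r)$ carries three more obstacles, all with region $\mathcal B(u',2L)$. They concern the interval $[i'-L,i'+L]\times\{v'\}\subset O'$, and are present in the following respective cases:

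- $|\xi_{u''}|>\delta_0\sqrt t/4$ at some site $u''$ of the interval;
- the same holds for $\xi'$;
- the word $\mathsf w$ is missing from $\omega$ in one of the two halves of the interval.

Gaussian tails and the hypothesis on $\xi'$ allow $p_o=CLe^{-c_1t}$ in the first two cases. In the third, finite energy under $P_n^\phi$, applied successively to disjoint subintervals, allows $p_o=Ce^{-c_1L}$.

If none of the three is present, then $\pi(\omega)$ and $\pi(\omega')$ are within $\delta_0/2$ along the interval. So $\pi^0(\omega)$ and $\pi^0(\omega')$ are within $\delta_0$, and (H3) gives $u'\notin\mathcal D$. Hence every site of the path carries a present obstacle. Its region contains the site's column neighbors and the support of every bond of radius at most $L$ through the site. Longer open bonds are obstacles themselves, so we obtain a chain.

The left side of (4) is at most
$$
CL^{2\nu+2}e^{4cL}\big(Le^{-c_1t}+e^{-c_1L}\big)^{1/8}+C\sum_{k>L}k^{2\nu+2}e^{2ck}\big(t\theta^{k/2}\big)^{1/8}.
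$$
Choose $c$ small, then $K_1$ large, then $t_0$ large. The expression is then at most $1/2$ for all $t>t_0$. This proves (b).

**Moderate and large noise.** Now $t\le t_0$, so $a_u\le C(1+|\xi_u|)$. Let $L$ be a large constant. We may assume $r>3L^2+2L$. Call a column bond of radius at most $L$ *short*, and call every other bond *long*. A site is a *cut* if it lies neither in $\mathcal D$ nor in the support of an open short bond.

An obstacle of the first type has region $\mathcal B(u',k+3L^2)$. It is present if a long bond with center $u'$ and radius $k$ is open. As before, we may take $p_o=C(\sqrt\kappa+\theta^{L/2})\theta^{k/2}$.

An obstacle of the second type has region $\mathcal B((i',v'),3L^2)$. It is present if none of its $L$ *candidates* $(i'+3Lj,v')$, $1\le j\le L$, is a cut. We use only obstacles whose candidates lie in $\mathcal B(u,r)$.

Let $\mathcal J$ be the set of candidates of a disjoint family of these obstacles. No short bond contains two of them. Given $(Y,\omega,\omega')$, the events that all short bonds through $u'\in\mathcal J$ are closed are therefore independent, and each has probability at least $e^{-C\Xi_{u'}}$. Apply finite energy successively at the candidates, prescribing the same symbol in both draws. This gives
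$$
\mathbb P(\mathcal J\text{ has no cut}\mid Y)\le\mathbb E\Big[\prod_{u'\in\mathcal J}\big(1-e^{-C\Xi_{u'}}\mathbf 1_{u'\notin\mathcal D}\big)\,\Big|\,Y\Big]\le\prod_{u'\in\mathcal J}\big(1-e^{-C'\Xi_{u'}}\big).
$$

The sum $\sum_{\mathcal J}\Xi_{u'}$ is bounded by a linear combination of the independent variables $1+|\xi_{u''}|$. Its coefficients are at most $C$ and total at most $C|\mathcal J|$. Hence $\mathbb E\exp\sum_{\mathcal J}\Xi_{u'}\le e^{C_1|\mathcal J|}$. Outside an event of probability $e^{-|\mathcal J|}$, at least half of the candidates thus satisfy $\Xi_{u'}\le2(C_1+1)$. We may therefore take $p_o=2e^{-c_1L}$, with $c_1$ independent of $L$.

Split the path at its long bonds. Each resulting piece stays in one column, and the time interval it spans contains no cut. A piece spanning at least $3L^2$ is covered by a chain of present obstacles of the second type. A shorter piece lies in the region of an adjacent long bond. (If there is no long bond, the single piece spans more than $r-2L>3L^2$.) We obtain a chain from $u$ to the complement of $\mathcal B(u,r-2L)$.

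Take $c=L^{-2}$. For large $L$, the left side of (4) is at most
$$
CL^{4\nu+4}\big(e^{-c_1L/8}+(\sqrt\kappa+\theta^{L/2})^{1/8}\big).
$$
Choose $L$ large and then $\kappa_0$ small. The counting bound with $\beta=1$ proves (a). ∎

**Remark.** When $t=0$, we may multiply the weight of $\omega'$ by any positive function of the symbols in a set $U$, and declare the sites of $U$ asymmetric. Lemma 1 still holds. Lemma 2(a) also holds if $U\cap\mathcal B(u,2r)=\emptyset$, since finite energy was used only inside that ball.

## C Locality

*Proof of Theorem 1.* Take $\phi'=\phi$, $O'=\mathcal B(u,r)$ and any finite $O\supset O'$. Then $(\omega',Y_{O'})$ has the same law as $(\omega,Y_{O'})$. So $\xi'$ is standard Gaussian, and Lemma 2 applies with $\beta=1$.

Use Lemma 1 with $F=\pi_u$ and $k=\lfloor r/3\rfloor$. If $\mathcal G$ fails, then $\mathcal R(u',k)$ occurs for some $u'\in\mathcal B(u,k)$. A union bound gives
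$$
\mathbb E\big|\mathbb E[X_u\mid Y_O]-\mathbb E[X_u\mid Y_{O'}]\big|\le C(1+t)^Ce^{-cr}.
$$
Pass to the limit in $n$, and then let $O$ increase to all sites. The difference is bounded by $2$, so $\Delta_r\le C(1+t)^Ce^{-cr}$. Estimating $X_u$ by $Y_u$ also gives $\Delta_r\le d/t$. Use the first bound for $t\le e^{c'r}$ and the second otherwise, with $c'$ small. This proves $\Delta_r\le Ce^{-cr}$.

For a hyperbolic attractor, this already gives the last assertion when $\sigma\ge e^{-cr/4}$. For smaller $\sigma$, let $X'$ be a posterior draw given $Y_{-r:r}$. Then
$$
\eta:=\max_{|i|\le r}|X_i-X'_i|\le\sigma(|\xi|+|\xi'|),
$$
where $\xi$ and $\xi'$ are standard Gaussian vectors in dimension $d(2r+1)$. There are $\delta_1>0$ and $\theta_1<1$ such that $\eta\le\delta_1$ implies $|X_0-X_0'|\le C\theta_1^r\eta$ (Katok and Hasselblatt, 1995, Proposition 6.4.16). In all cases, therefore, $|X_0-X'_0|\le C\theta_1^r\eta+\eta^2/\delta_1$. Hence
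$$
\Delta_r\le e_r=\tfrac12\mathbb E|X_0-X_0'|^2\le C\sigma^2\big(r\theta_1^{2r}+r^2\sigma^2\big),
$$
which has the required form for $\sigma<e^{-cr/4}$. ∎

The sampler discards distant tilts as well as distant observations, so it needs one more estimate. Let $\phi$ be supported on $[1,m]$ and put $Q=P^\phi$. For $W=W_i$, let $Q^W$ be the law tilted only at times in $W$. Let $\rho$ be the density of the law of $Y_W$ under $Q$ with respect to its law under $Q^W$. Put $\mu_u(y)=\mathbb E_{Q^W}[X_u\mid Y_W=y]$.

**Lemma 3.** *We have $\beta:=\|\rho\|_{L^2(Q^W)}\le C(wN(1+t))^C$. For $u\in\{i\}\times V$,*
$$
\mathbb E_Q\big|\mathbb E_Q[X_u\mid Y_{1:m}]-\mu_u(Y_W)\big|\le C(wN(1+t))^Ce^{-cw}.
$$

*Proof.* Let $F>0$ depend only on the symbols at times within $\ell$ of $W$. Let $\mathbb E_\vartheta$ refer to the tilt that equals $\phi$ in $W$ and $\vartheta\phi$ outside, for $0\le\vartheta\le1$. Then
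$$
\frac d{d\vartheta}\log\mathbb E_\vartheta F=\sum_{u'\notin W\times V}\Big(\frac{\mathbb E_\vartheta[F\phi_{u'}(X_{u'})]}{\mathbb E_\vartheta F}-\mathbb E_\vartheta\phi_{u'}(X_{u'})\Big).
$$
Each term is at most $2\|\phi_{u'}\|$. If $u'$ is at time distance $\ell+j$ from $W$, then Lemmas 1 and 2(a), with the Remark and radius $\lfloor j/4\rfloor$, bound it by $C\|\phi_{u'}\|e^{-cj}$. Summing and integrating gives $\mathbb E_QF\le e^{C(1+\ell)}\mathbb E_{Q^W}F$.

For a fixed value of $Y_W$, the log-likelihood is within $C\theta^\ell\sum_{W\times V}a_{u'}$ of the logarithm of such an $F$. Choose the least $\ell\ge0$ that makes this error at most one. Then $\rho\le C(\sum_{W\times V}a_{u'})^C$ pointwise, and (2) gives the bound on $\beta$.

Now take $O=[1,m]\times V$, $O'=W\times V$, and let $\phi'$ be the restriction of $\phi$ to $W$. The pair $(\omega',Y_W)$ has density $\rho(Y_W)$ with respect to its law under $Q^W$, where $\xi'$ is standard Gaussian. By Cauchy–Schwarz, the hypothesis on $\xi'$ in Lemma 2(b) holds with this $\beta$.

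Let $k=\lfloor(w-1)/20\rfloor$, which we may assume is positive. If there are asymmetric sites later than $i$, they are later than $i+10k$, and $[i,i+10k]\subset W$. In that case place a *wall* on $[i+4k,i+6k]\times V$. Do the same on the left if there are asymmetric sites earlier than $i$.

By Lemma 2 and a union bound, the following both hold outside an event of probability $C(wN(1+t))^Ce^{-cw}$:

- no wall site $u'$ satisfies $\mathcal R(u',k)$;
- no open bond of radius greater than $k$ meets a wall.

By the first property, a cluster meeting $\mathcal B(u,k)$ has no site in a wall. By the second, its hull cannot jump over a wall. So $\mathcal G$ holds, and Lemma 1 finishes the proof. ∎

## D Nonlocality for Flows

*Proof of Theorem 2(a).* We use a van Trees argument along the flow. Let $\hat x(Y)$ be the optimal estimate of $X_0$ from $Y_{-r:r}$. Put $\mathbf n=g/|g|$, with $\mathbf n=0$ at equilibria. Its derivative along orbits satisfies $|\dot{\mathbf n}|\le L_0$, where $L_0$ bounds $\|Dg\|$ on the support. By invariance of the law,
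$$
\mathbb E\int\big\langle\hat x(y)-\Phi^\tau X_0,\ \mathbf n(\Phi^\tau X_0)\big\rangle\prod_{|i|\le r}\mathcal N(y_i;\Phi^\tau X_i,\sigma^2I)\,dy
$$
does not depend on $\tau$. Differentiating at $\tau=0$ gives
$$
\mathbb E|g|=\mathbb E\Big\langle\hat x(Y)-X_0,\ \dot{\mathbf n}(X_0)+\frac{\mathbf n(X_0)}\sigma\sum_{|i|\le r}\langle\xi_i,g(X_i)\rangle\Big\rangle .
$$
By Cauchy–Schwarz and stationarity,
$$
e_r(\sigma)\ge\frac{\sigma^2(\mathbb E|g|)^2}{(2r+1)\mathbb E|g|^2+L_0^2\sigma^2}. \tag{5}
$$

It remains to show that $e_\infty(\sigma)=o(\sigma^2)$. Let $L_1\ge1$ be a Lipschitz constant of $\Phi^1$ on the support. For $\eta<1$, partition the support into at most $(CL_1^m/\eta)^d$ cells of diameter at most $\eta L_1^{-m}$. The cell of $X_0$ determines each of $X_1,\dots,X_m$ to within $\eta$. At noise level $T^{-1/2}$, the mutual information between $X_{1:m}$ and $Y_{1:m}$ is therefore at most
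$$
dm\log L_1+d\log(C/\eta)+\tfrac12Tm\eta^2 .
$$
This information equals half the integral over $t\in[0,T]$ of the total minimum mean-square error (Guo et al., 2005). That error is at least $m\,e_\infty(t^{-1/2})$. Divide by $m$, and let $m\to\infty$, $\eta\to0$ and $T\to\infty$, in that order. We obtain
$$
\int_0^\infty e_\infty(t^{-1/2})\,dt\le2d\log L_1 .
$$
The integrand is nonincreasing, so it is $o(1/t)$. Together with (5), this proves (a). ∎

*Proof of Theorem 2(b).* We use a standard consequence of local product structure (Bowen, 1972; Fisher and Hasselblatt, 2019). There are $\delta_1>0$ and $\theta_1<1$ with the following property. If two orbits in the set satisfy $\eta:=\max_{|i|\le r}|X_i-X'_i|\le\delta_1$, then for some $|\tau|\le C\eta$,
$$
|X'_i-\Phi^\tau X_i|\le C\eta\,\theta_1^{\,r-|i|}\qquad(|i|\le r).
$$

Let $X'$ be a posterior draw given $Y_{-r:r}$. Then $\xi'=(Y-X')/\sigma$ is standard Gaussian and independent of $X'$, and $X'-X=\sigma(\xi-\xi')$. Fix a small $\delta_2\le\delta_1$. Outside an event of probability $Cre^{-c_1/\sigma^2}$, we have $\sigma(|\xi_i|+|\xi'_i|)\le\delta_2$ for all $|i|\le r$.

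On this good event, compute $\sum_{|i|\le r/2}\langle X_i'-X_i,g(X_i)\rangle$ in two ways:
$$
\tau\sum_{|i|\le r/2}|g(X_i)|^2+O\big(r\tau^2+r\eta\theta_1^{r/2}\big)=\sigma(U-U')+O\big(r\delta_2(|\tau|+\eta\theta_1^{r/2})\big).
$$
Here $U=\sum\langle\xi_i,g(X_i)\rangle$ and $U'=\sum\langle\xi'_i,g(X'_i)\rangle$ have second moments at most $Cr$.

The speed $|g|$ is bounded below and $|\tau|\le C\delta_2$. For small $\delta_2$, the error terms containing $\tau$ can therefore be absorbed. This gives
$$
|X_0-X_0'|\le C\sigma\frac{|U|+|U'|}r+C\eta\,\theta_1^{r/2}.
$$
Since $\mathbb E\eta^2\le Cr\sigma^2$, we conclude that $e_r\le C\sigma^2/r+Cre^{-c_1/\sigma^2}$.

Thus $e_r\le C\sigma^2/r$ for $r\le e^{c_1/(3\sigma^2)}$, which gives the upper bound. Taking the largest such $r$ gives $e_\infty\le C\sigma^2e^{-c_1/(3\sigma^2)}$. For small $\sigma$ and $r\le e^{c_1/(6\sigma^2)}$, this is at most half the right side of (5). The lower bound follows. ∎

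## E Analysis of the Sampler

We use the standard Girsanov estimate (see Chen et al., 2023). Suppose $|X|^2\le R$. Run the Euler scheme with step $h$ and a bounded drift $\hat b$, which may use fresh randomness at each step. Start it from $Z_t$ at a grid time $t$. The laws of the exact and approximate paths on the grid satisfy
$$
\mathrm{KL}\le\frac{hR}2+\frac h2\sum_k\mathbb E\big|\hat b(kh,Z_{kh})-\mathbb E[X\mid Z_{kh}]\big|^2, \tag{6}
$$
with expectations under the exact process. Indeed, Girsanov's theorem bounds the divergence by half the integrated squared difference of the drifts. The process $\mathbb E[X\mid Z_t]$ is a martingale. Its increment within a step is orthogonal to the error at the start of the step, and its expected squared increments sum to at most $R$.

*Proof of Theorem 3(a).* Fix a grid time $t\le T$, a window $W=W_i$ and a site $u\in\{i\}\times V$. On clipped inputs, $G(x)$ and $G(x)x_u$ are bounded by one and are $(1+\Lambda w)$-Lipschitz. Also $G\ge e^{-2\Lambda w}$.

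Let $b_0$ and $b_1$ be the conditional expectations of these two functions under $P$, given the noised window. Let $\hat b_0$ and $\hat b_1$ be their averages over the lookahead samples. Thus $\mu_u=b_1/b_0$ and $\hat\mu_u=\hat b_1/\hat b_0$.

First draw the noised window under $P$. Apply (6) to the window model, followed by Pinsker's inequality, and use $\mathbb E|Z_{T'}/T'-X_W|\le\sqrt{dwN/T'}$. For $j=0,1$ this gives
$$
\mathbb E_P|\hat b_j-b_j|\le\eta_0:=\sqrt{hwN+T'\varepsilon}+(1+\Lambda w)\sqrt{dwN/T'}+M^{-1/2},
$$
provided $T'\le1/\varepsilon$.

Since $|\hat\mu_u|\le1$, we have $b_0|\hat\mu_u-\mu_u|\le|\hat b_0-b_0|+|\hat b_1-b_1|$. The density of the noised window under $Q^W$ relative to $P$ is $b_0/\mathbb E_PG$. Hence $\mathbb E_{Q^W}|\hat\mu_u-\mu_u|\le2e^{2\Lambda w}\eta_0$. Cauchy–Schwarz, with $\beta$ from Lemma 3, then gives
$$
\mathbb E_Q|\hat\mu_u-\mu_u|\le2\beta e^{\Lambda w}\sqrt{\eta_0}.
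$$

Add the locality error from Lemma 3, and apply (6) to the long trajectory under $Q$. Each drift error is at most $2$, so
$$
\mathrm{KL}\le hmN+(mNT)^C\big(e^{-cw}+e^{\Lambda w}\sqrt{\eta_0}\big).
$$
For large $K$, we have $(mNT)^C\le e^{cw/2}$. Take $T'$, $M$ and $1/h$ of order $e^{C_2w}$ for a large constant $C_2$, with $T$ and $T'$ on the grid. If $\varepsilon\le e^{-2C_2w}$, the divergence is at most $e^{-c'w}$, and Pinsker's inequality gives (a). The number of model evaluations is at most $m(T/h)M(T'/h)\le e^{Cw}$. Neither $c'$ nor this last $C$ depends on $K$. ∎

For part (b) we need a lower bound on the acceptance rate. Cluster swaps give one without a local limit theorem.

**Lemma 4.** *Under the hypotheses of Theorem 3(b), either $P(S>s+1)\ge1/2$, or some $\lambda\in[0,\Lambda]\cap m^{-1}\mathbb Z$ satisfies*
$$
Q_\lambda\big(s+1\le S\le s+C\log(mN)\big)\ge(mN)^{-C}.
$$

*Proof.* We have $Q_\Lambda(S\le s+1)\le e^{Im-\Lambda(\gamma m-1)}\le e^{-m}$. If the first alternative fails, continuity gives $\lambda_*\in[0,\Lambda]$ with $Q_{\lambda_*}(S>s+1)=1/2$.

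Use Appendix A with $t=0$ and $\phi=\phi'=\lambda_*f$, so that no site is asymmetric. Let $\omega^{(j)}$ be the first configuration after exchanging every cluster whose last time is at most $j$. By Lemma 1, each $\omega^{(j)}$ has the law of $\omega$.

Put $k=\lceil C\log(mN)\rceil$. By Lemma 2(a), with probability at least $9/10$, no site $u$ with time in $[1,m+k]$ satisfies $\mathcal R(u,k)$. On this event consider the sequence
$$
\omega,\ \omega^{(0)},\ \omega^{(1)},\ \dots,\ \omega^{(m+k)},\ \omega'.
$$
Consecutive terms differ only on $k+1$ consecutive times, or only outside $[1,m]$. By (H1), their values of $S$ differ by at most $Ck$.

As $P_n\to P$, the event $\{S(\omega)<s+2,\ S(\omega')>s+1\}$ has probability at least $1/4-o(1)$. When both events hold, the first term with $S>s+1$ has $S\le s+2+Ck$. A union bound over the $m+k+3$ terms, followed by passage to the limit, gives
$$
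Q_{\lambda_*}(s+1\le S\le s+2+Ck)\ge\frac1{8(m+k+3)}.
$$
Since $|S|\le m$, rounding $\lambda_*$ down to the grid changes probabilities by a factor of at most $e^2$. ∎

*Proof of Theorem 3(b).* First suppose that we have exact samples $\tilde X=X+\sigma\xi$ with $X\sim Q_\lambda$. We have
$$
|S(\tilde X)-S(X)|\le\zeta:=\sigma\sum_u\|f_u\|\,|\xi_u| .
$$
The variable $\zeta$ is independent of $X$. Since $m\sigma\le1$, both $\mathbb E\zeta$ and $\mathbb E(e^{\Lambda\zeta}-1)$ are at most $Cm\sigma$. In particular, $\zeta\le1$ with probability at least $1/2$ when $K$ is large. By Lemma 4, some grid value $\lambda$ has acceptance rate
$$
\alpha_\lambda:=\mathbb E\,q_\lambda(\tilde X)\ge\alpha:=(mN)^{-C_3}.
$$
In the first alternative of that lemma, we take $\lambda=0$.

For every measurable set $U$,
$$
\frac{e^{\lambda s}}{\mathcal Z_\lambda}P_\sigma(U\cap E)=\mathbb E_{Q_\lambda}\Big[\mathbf 1_U(\tilde X)\,q_\lambda(\tilde X)\,e^{\lambda(S(\tilde X)-S(X))}\Big].
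$$
Dropping the last factor changes the right side by at most $Cm\sigma$. So whenever $\alpha_\lambda\ge\alpha/2$, an accepted sample is within $Cm\sigma/\alpha$ of $P_\sigma(\cdot\mid E)$ in total variation. Likewise, $\mathcal Z_\lambda e^{-\lambda s}\alpha_\lambda$ equals $P_\sigma(E)$ up to relative error $Cm\sigma/\alpha$. For large $K$, these errors are below $\delta/10$.

Estimate every $\alpha_\lambda$ on the grid to within $\alpha\delta/100$, and select the $\lambda$ with the largest estimate. Its true acceptance rate is at least $\alpha/2$. Stop rejection sampling after $C\alpha^{-1}\log(1/\delta)$ attempts.

Write $\mathcal Z_\lambda$ as a product of at most $\Lambda m$ ratios
$$
\mathcal Z_{\lambda'+1/m}/\mathcal Z_{\lambda'}=\mathbb E_{Q_{\lambda'}}e^{S(X)/m}\in[e^{-1},e].
$$
Estimate each to within $c\delta/m$ by averaging $e^{S(\tilde X)/m}$, whose bias is at most $C\sigma$. By Hoeffding's inequality, all these steps succeed with probability at least $1-\delta/4$ using $(mN/\delta)^C\le\sigma^{-C}$ samples in total.

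Finally, replace the exact samples by those of part (a). Their joint law changes by at most $\sigma^{-C}e^{-cw}\le\sigma^{cK-C}$, which is below $\delta/10$ for large $K$. The total cost is $\sigma^{-C}e^{Cw}\le e^{Kw}$. ∎

## F Construction of the Examples

**Hyperbolic Attractors.** We use the following facts (Bowen, 1975, Chapters 3 and 4). The attractor has Markov partitions of arbitrarily small diameter. Each gives a Hölder coding $\pi^0$ by a mixing subshift of finite type, and the sequences that are the only code of their image are dense. The SRB measure is the image of the Gibbs state of a Hölder potential $\psi^0$. This state is the unique limit of the finite-volume distributions (Ruelle, 1978). So (H1) and (H2) hold with $\kappa=0$.

For (H3), take the diameter of the partition below one third of an expansivity constant. Choose a centered word $\mathsf w$ whose cylinder is mapped to a set at positive distance from all rectangles but one. Let $\delta_0$ be smaller than this distance and than one third of the expansivity constant.

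Let $\alpha,\alpha'$ be as in (H3), with $\mathsf w$ centered in $\alpha$ at times $a<0<b$. Then $\alpha_a=\alpha'_a$ and $\alpha_b=\alpha'_b$. Extend $\alpha_{[a,b]}$ to a sequence that is the only code of its image. Replacing this block by $\alpha'_{[a,b]}$ gives another admissible sequence. At every time, the two coded orbits lie in rectangles at distance at most $\delta_0$, so they coincide by expansivity. Uniqueness of the code gives $\alpha_0=\alpha'_0$.

**Coupled Map Lattices.** Let $\Sigma=\{0,1\}^{\mathbb Z}$. Given $\omega\in\Sigma^V$, solve
$$
x_i=\tfrac12\big(x_{i+1}+\omega_i-\kappa'g(x_i)\big),\qquad x_i\in\mathbb R^V,\ i\in\mathbb Z .
$$
For small $\kappa'$, the right side is a $3/4$-contraction of $\ell^\infty(\mathbb Z\times V)$ with range one. Thus there is a unique bounded solution, and it is within $O(|\kappa'|)$ of the uncoupled one. Changing $\omega$ outside $\mathcal B(u,k)$ changes $x_u$ by $O((3/4)^k)$. Modulo one, the solution is an orbit. Put
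$$
\pi_u=(\cos2\pi x_u,\ \sin2\pi x_u),\qquad\psi_{(i,v)}=-\big[\log\big(I+\tfrac{\kappa'}2Dg(x_i)\big)\big]_{vv},\qquad\psi^0=0 .
$$
The $j$th term in the series for the logarithm has range $j$ and size at most $(C|\kappa'|)^j$. This gives (H1), uniformly in $N$.

The digits $\omega_i$ enumerate the inverse branches of the map. Up to a constant, $\sum_v\psi_{(i,v)}$ is minus the logarithm of its Jacobian determinant. So $P_n$ weights the preimages of a fixed point of the torus by their inverse Jacobians. For a $C^2$ expanding map of a torus, transfer-operator iterates of a continuous function converge uniformly to its integral times the invariant density (Ruelle, 1978). Every limit point of $P_n$ therefore produces the stationary process with that density. This is (H2).

For (H3), take $\mathsf w=010$ and $\delta_0$ small. Where this word begins, the uncoupled coordinate lies in $[1/4,3/8]$, so closeness on the circle implies closeness in $[0,1]$. Going backward in time, a first difference of digits would separate the two points by nearly half the circle. Hence the digits agree back to time $0$.

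## G Limitations

**Scope.** Theorems 1 and 3 require uniform hyperbolicity. For lattices they also require weak coupling, with a threshold that depends on $\Lambda$ but not on $N$. The three ODEs of Finzi et al. (2023) fall under Theorem 2(a), and we do not prove a rare-event guarantee for them. Theorem 2 bounds the loss of local denoisers. It does not exclude samplers that propagate the phase by other means.

**Accuracy and resolution.** Theorem 3 assumes a small population error on typical windows. We do not show that a particular training procedure attains it. The event is evaluated on trajectories at resolution $\sigma$, which may be any sufficiently small inverse polynomial.

**Computational cost.** The exponents depend on the local dynamics and on $\Lambda$, and we have not optimized them. For $N=1$, one could instead try tabulating all windows of logarithmic length. Such a table grows exponentially with $N$, whereas the cost in Theorem 3 is polynomial in $N$.
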